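# The minimax efficiency of logistic regression compared to normal discriminant analysis when the label noise is unknown

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62H30, 62C20, 62J12

**Keywords:** Class noise; Misclassification rate; Minimax rate; Relative efficiency; Method of moments

## Abstract

Suppose that training labels for $K$ classes suffer class-conditional classification noise (CCC-Noise) with an unknown noise matrix, and that the flipping rates are at most $\rho\le\rho_0<1/2$. We first consider $p$-variate normal populations with an unknown common covariance matrix, class probabilities bounded below, and Mahalanobis distances between a small number $\Delta$ and a constant. For fixed $K$ and all $n\ge C_0p/\Delta^2$, we prove that the minimax excess error rate is of order $\min(t,t^2/\Delta)$, where
$$t=\sqrt{p/n}+\min\{\rho,\;n^{-1/2}\Delta^{-m}\},$$
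with $m=2$ for $K=2$ and $m=K+1$ for $K\ge3$. Normal discriminant analysis that ignores the noise attains this order exactly when $n\rho^2=O(p+\Delta^{-2m})$. We then drop normality and assume only a logistic model, with $p$ fixed and a regular feature density. For $K\le4$, logistic regression with a fitted noise matrix attains the same order. For $K\ge5$ no procedure does: for every positive $\rho$, the minimax asymptotic efficiency of the logistic model relative to the normal model tends to zero polynomially in $\Delta$.

## 1. Introduction

Training labels are often supplied by an imperfect expert or test, as in image classification [1] and medical diagnosis [2,3]. Under CCC-Noise the recorded label is drawn from a distribution that depends only on the true class. These distributions form the noise matrix, which is seldom known. An analyst must therefore either ignore the noise or estimate the matrix from the same noisy data.

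The consequences of ignoring the noise have been studied for a long time [3,4]. Bi and Jeske [5] derived the limiting distributions of the error rates of normal discriminant analysis (NDA) and logistic regression (LR) for two normal populations. They found that low noise does little harm, and that a small Mahalanobis distance improves the standing of LR. They pointed to noise-handling procedures and non-normal features as the next questions. Cannings et al. [6] showed that NDA is typically inconsistent under label noise. Zhu et al. [7] showed that ignoring the noise can be minimax optimal when it depends on the features.

A known noise matrix can be corrected for directly [8,9]. An unknown one generally leaves the Bayes rule unidentified [10]. Blanchard et al. [11] restored identification by a nonparametric irreducibility condition, and Reeve and Kabán [12] obtained nonparametric minimax rates for two classes. Model-based methods fit the matrix together with the classifier [1,13–15]. Consistency at a fixed parameter, however, does not say how many observations such a fit needs, or whether it is better than ignoring the noise.

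The choice between a generative and a discriminative model raises a further question. With clean labels, Efron [16] showed that the efficiency of LR relative to NDA approaches one as the populations approach each other. Bull and Donner [17] extended the efficiency comparison to several populations. It is natural to expect that normality is also worth little for close populations when the noise must be estimated.

In this paper we determine the minimax excess error rate of the normal model under unknown CCC-Noise, jointly in the sample size, dimension, separation and noise level. The number of classes is fixed, the distances are bounded, and $n\ge C_0p/\Delta^2$. The term $p/(n\Delta)$ familiar from clean labels (compare [18]) is joined by a term that can be as large as $1/(n\Delta^{2K+3})$. We then show, for fixed dimension and regular feature densities, that the expectation above is correct in the minimax sense for at most four classes and false for five or more. We know of no earlier minimax rate for either model that accounts for an unknown noise matrix and the separation.

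Our proofs use annihilating polynomials and moment matching, which come from the theory of unlabeled mixtures [19–21]. Projection followed by a low-dimensional fit is used there as well [22]; see [23] for an unknown covariance. An unlabeled mixture of $K$ normals with unknown variance requires $2K$ moments [21]. Here $K+1$ suffice, because the noisy labels provide $K$ mixtures with the same components. Subspace methods in array processing exploit a similar gain [24]. Our elimination of an unknown common factor resembles the construction of invariants of linear differential equations [25].

The paper proceeds as follows. Section 2 defines the models and procedures. Section 3 gives the minimax rates, Section 4 compares them, and Section 5 is a summary. The longer proofs are in the appendices.

## 2. NDA and LR classifiers under unknown CCC-Noise

Let $Y\in\{1,\dots,K\}$ be the true class and $X\in\mathbb R^p$ the feature vector. We observe $n$ independent copies of $(X,\tilde Y)$, where
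$$\Pr(\tilde Y=l\mid Y=k,X)=T_{kl},\qquad T_{kk}\ge1-\rho,\qquad 0\le\rho\le\rho_0<1/2. \tag{1}$$
Diagonal dominance bounds $\|T^{-1}\|$ by a constant. The *regret* of a rule is its probability of misclassifying the true label of a new observation, minus that of the Bayes rule. For a class $\mathcal C$ of models, $R_n(\mathcal C)$ is the minimax expected regret.

The **normal class** $\mathcal N$ consists of the models (1) with $X\mid Y=k\sim \mathrm{MVN}_p(\mu_k,\Sigma)$ and
$$\pi_k=\Pr(Y=k)\ge\frac1{3K},\qquad \Delta\le\|\Sigma^{-1/2}(\mu_j-\mu_k)\|\le L\quad(j\ne k).$$
Here $L\ge1$ is a constant. All of $\pi,\mu,\Sigma,T$ are unknown.

The **logistic class** $\mathcal L$ consists of the models (1) with
$$\eta_k(x)=\Pr(Y=k\mid X=x)=\frac{w_ke^{\beta_k^\top x}}{N(x)},\qquad N(x)=\sum_kw_ke^{\beta_k^\top x},$$
normalized by $\sum w_k=1$ and $\sum w_k\beta_k=0$. We require
$$w_k\ge1/B,\qquad \Delta\le\|\beta_j-\beta_k\|\le B\quad(j\ne k).$$
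The density of $X$ is arbitrary, except that it is at least $1/B$ on $Q=[-1,1]^p$ and at most $Be^{-\|x\|}$ everywhere. The constant $B$ is taken large in terms of $K,p,L$. Then $\mathcal L$ contains every model of $\mathcal N$ in the standard situation $\Sigma=I$, $EX=0$.

Throughout, $c,C,C_0,\Delta_0$ and the constants in $O(\cdot),\lesssim,\asymp$ depend only on $K,L,\rho_0$. In statements about $\mathcal L$ they may also depend on $p$ and $B$. They never depend on $n,\Delta,\rho$.

We use three procedures. The last two take the bounds defining the class as given.

*Naive NDA* is the usual plug-in rule, computed as though $\tilde Y$ were $Y$.

*Corrected LR* puts $q_l(x)=\sum_kT_{kl}\eta_k(x)$ and maximizes
$$\sum_{i:\,x_i\in Q}\log q_{\tilde y_i}(x_i)$$
over the parameters $(T,w,\beta)$ allowed in $\mathcal L$. It classifies by the largest fitted $\hat\eta_k$. This is the likelihood used in [13,14], restricted to $Q$.

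*Corrected NDA* has two stages.

1. From half of the data, compute the mean $\bar x$, the total covariance $\hat S$, and the sample covariances $\hat c_l$ of $X$ with $1\{\tilde Y=l\}$. Let $\mathcal V$ be the span of the vectors $\hat S^{-1}\hat c_l$, which has dimension at most $K-1$. Put $Z=U^\top(X-\bar x)$, where $U$ is an $\hat S$-orthonormal basis of $\mathcal V$.
2. For $K\ge3$, fit a normal model with noise (1) to $(Z,\tilde Y)$ on the other half. The fit minimizes the largest discrepancy in the moments $E[Z^\alpha1\{\tilde Y=l\}]$, $|\alpha|\le K+1$. It ranges over models with $\pi_k\ge1/(3K)$, Mahalanobis distances at least $\Delta/2$, and means, covariance and inverse covariance bounded by a large constant. Classify by the fitted Bayes rule. For $K=2$, apply corrected LR to $(Z,\tilde Y)$ instead, with separation $c\Delta$ and a large $B$.

## 3. Minimax error rates

Put $m=2$ if $K=2$ and $m=K+1$ if $K\ge3$. Define
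$$\psi(t)=\min(t,t^2/\Delta),\qquad t_n=\sqrt{p/n}+\min\{\rho,\,n^{-1/2}\Delta^{-m}\}.$$
We use the elementary facts $\psi(s+t)\asymp\psi(s)+\psi(t)$ and $E\psi(t)\le\psi(\sqrt{Et^2})$.

The first lemma is a margin inequality of a standard kind [26].

**Lemma 1.** *Suppose that the log-odds $\lambda_{jk}=\log(\eta_j/\eta_k)$ are affine with slopes of length at least $c\Delta$. Suppose also that every orthogonal projection of $X$ of dimension at most two has density at most $Ce^{-\|\cdot\|/2}$. Consider a rule that maximizes $K$ affine scores with differences $\hat\lambda_{jk}$, and let $x_{jk}$ be the projection of $x$ on the span of the slopes of $\lambda_{jk}$ and $\hat\lambda_{jk}$. If*
$$\lambda_{jk}(x)\hat\lambda_{jk}(x)\le0\quad\Longrightarrow\quad|\lambda_{jk}(x)|\le t(1+\|x_{jk}\|),$$
*then the regret is $O(\psi(t))$. In particular, this holds if the intercepts and slopes of $\hat\lambda_{jk}$ and $\lambda_{jk}$ differ by at most $t$.*

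**Proof.** If the Bayes rule chooses $j$ and the given rule chooses $k$, then $\lambda_{jk}\ge0\ge\hat\lambda_{jk}$ and the loss is $\eta_j-\eta_k\le\lambda_{jk}$. On the shell $i-1\le\|x_{jk}\|<i$, this loss is at most $2ti$ and occurs within a strip of width $O(ti/\Delta)$. The intersection of the shell and the strip has probability $O(i^2e^{-i/2}\min(1,t/\Delta))$. Sum over $i\ge1$ and over pairs. □

The next lemma is the main tool. In both models the observed law is described by $K$ exponential sums multiplied by a common factor. That factor has one parameter under normality and is essentially unrestricted in the logistic model.

**Lemma 2.** *Let $T,\hat T$ satisfy (1), and let $w,\hat w$ be probability vectors with entries at least $c$. Let $u_1,\dots,u_K$ and $\hat u_1,\dots,\hat u_K$ be two bounded sets of real numbers, each with all gaps at least $\Delta$. Put $D=\max u_k-\min u_k$. Let $g$ satisfy $g(0)=1$ and $g'(0)=0$, with bounded derivatives at zero up to order $K+1$. Suppose that, for each $l$, the derivatives at zero of orders $0,\dots,K+1$ of*
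$$g(y)\sum_j\hat w_j\hat T_{jl}e^{\hat u_jy}-\sum_kw_kT_{kl}e^{u_ky}$$
*are $O(\varepsilon)$. Then*

(a) $\|\hat T-T\|\lesssim\varepsilon D^{K-4}\Delta^{3-2K}$;

(b) *if $g(y)=e^{\tau y^2/2}$ with $\tau$ real, then* $\|\hat T-T\|\lesssim\varepsilon\Delta^{-K-1}$.

**Proof.** See Appendix A. □

We shall apply Lemma 2 along a line. Given two $c\Delta$-separated sets of $K$ points in a fixed dimension, there is a unit vector along which both remain $c'\Delta$-separated. Indeed, the unsuitable directions lie in finitely many thin equatorial bands.

### 3.1. Minimax error rate of NDA

**Theorem 1.** *Let $0<\Delta\le\Delta_0$, $0\le\rho\le\rho_0$ and $n\ge C_0p/\Delta^2$.*

(a) *$R_n(\mathcal N)\asymp\psi(t_n)$. This order is attained by naive NDA when $\rho\le n^{-1/2}\Delta^{-m}$, and by corrected NDA otherwise.*

(b) *For every $K\ge2$, the minimax root mean squared error for estimating $T$ over $\mathcal N$ is of order $\min\{\rho,n^{-1/2}\Delta^{-K-1}\}$.*

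(c) *The maximum expected regret of naive NDA over $\mathcal N$ is of order $\psi(\sqrt{p/n}+\rho)$.*

**Proof.** The lower bounds are in Appendix C. For the upper bounds, affine equivariance lets us work in the standard situation, where $\|\mu_k\|\le L$.

Let $\xi$ be the largest deviation of the sample means of $1\{\tilde Y=l\}$, $X1\{\tilde Y=l\}$ and $XX^\top$ from their expectations, in Euclidean or operator norm. For corrected NDA, use the first half of the sample. Sub-Gaussian concentration [27, Chapter 4] gives
$$\Pr\{\xi>C\sqrt{(p+s)/n}\}\le Ce^{-s}\qquad(p+s\le n).$$
Hence, for a small $c$ and a large $C_0$,
$$E[\xi^21\{\xi\le c\}]\lesssim p/n,\qquad \Pr(\xi>c)\lesssim1/n,\qquad\Pr(\xi>c\Delta)\lesssim1/(n\Delta^2). \tag{2}$$

*Naive NDA.* The population proportions, means and pooled covariance of the noisy classes are within $O(\rho)$ of $\pi,\mu,I$. That pooled covariance is at least $I$. On $\{\xi\le c\}$, the fitted intercepts and slopes therefore have errors $O(\rho+\xi)$. Lemma 1 and (2) give the upper bound in (c), and hence that in (a) when $\rho\le n^{-1/2}\Delta^{-m}$. Similarly, $\hat T=I$ gives (b) when $\rho\le n^{-1/2}\Delta^{-K-1}$.

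*Corrected NDA, first stage.* In the remaining cases the claimed regret and mean squared error are at least $1/(n\Delta^2)$. By (2), we may therefore restrict attention to $\{\xi\le c\Delta\}$.

The population versions of $\hat c_l$ and $\hat S$ are
$$c_l=\sum_k\pi_kT_{kl}\mu_k,\qquad S=I+\sum_k\pi_k\mu_k\mu_k^\top.$$
Each $S\mu_k$ is a combination of the means with bounded coefficients, and hence such a combination of the $c_l$. Thus $\mu_k$ is within $O(\xi)$ of its projection $\bar\mu_k$ on $\mathcal V$.

Given the first half of the sample, $(Z,Y,\tilde Y)$ follows a normal model with the same $\pi$ and $T$. Its distances are $\|\bar\mu_j-\bar\mu_k\|\ge\Delta/2$, and it lies in the set used in the second stage. Its Bayes rule has scores $\log\pi_k+\bar\mu_k^\top x-\|\bar\mu_k\|^2/2$. By Lemma 1, the reduction to $Z$ costs $O(\xi^2/\Delta)$, whose expectation on our event is $O(p/(n\Delta))$.

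*Corrected NDA, second stage.* Let $K\ge3$, and let $\varepsilon$ be the largest difference between the fitted and true moments. It is at most twice the largest sampling error, so $E\varepsilon^2\lesssim1/n$.

Project $Z$ on a direction that separates both the true and the fitted means by $c\Delta$. Write $\sigma^2,\hat\sigma^2$ for the two within-class variances in that direction. Dividing the moment generating functions by $e^{\sigma^2y^2/2}$ gives the hypothesis of Lemma 2(b), with $\tau=\hat\sigma^2-\sigma^2$. Therefore $\|\hat T-T\|\lesssim\varepsilon\Delta^{-K-1}$, which proves (b).

Multiply the moment equations of orders $0,1,2$ by $\hat T^{-1}$. They show that the fitted class probabilities, means and covariance have errors $O(\|\hat T-T\|+\varepsilon)$. Lemma 1, applied to $Z$, completes (a).

For $K=2$, the model for $Z$ belongs to a one-dimensional logistic class with separation $c\Delta$. The second-stage bounds then follow from (3) and the two-class argument in the proof of Theorem 2, which does not use the upper bounds of Theorem 1. □

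### 3.2. Minimax error rate of LR

In this subsection $p$ is fixed.

**Lemma 3.** *For corrected LR, let $\varepsilon$ be the largest absolute value at $x=0$ of a partial derivative of order at most $K+1$ of any $\hat q_l-q_l$. Then $E\varepsilon^2\lesssim1/n$, uniformly over $\mathcal L$.*

**Proof.** See Appendix B. □

**Theorem 2.** *Let $0<\Delta\le\Delta_0$, $0\le\rho\le\rho_0$ and $n\ge C_0/\Delta^2$.*

(a) *For every $K$, $R_n(\mathcal L)\gtrsim\psi(t_n)$. Corrected LR attains this order if $K\le4$. For every $K$, $\psi(t_n)$ is the minimax order, again attained by corrected LR, over the subclass in which all $\|\beta_j-\beta_k\|\le3K\Delta$.*

(b) *Let $K\ge5$. The expected regret of corrected LR over $\mathcal L$ is at most a constant times*
$$\psi\bigl(n^{-1/2}+\min\{\rho,\,n^{-1/2}\Delta^{-(2K-3)}\}\bigr).$$
*If $\rho>0$, then*
$$\liminf_{n\to\infty}nR_n(\mathcal L)\gtrsim\Delta^{-(2K+3)}\,\Delta^{-2(K-4)/(K-1)}.$$
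*This lower bound already holds on a one-parameter family that passes through a normal model and keeps the distribution of $X$ fixed.*

**Proof.** The lower bounds are in Appendices C and D. For the upper bounds, choose a unit vector $v$ that separates both the true and the fitted slopes by $c\Delta$. Multiply $\hat q_l(yv)-q_l(yv)$ by $N(yv)$. The normalization $\sum w_k\beta_k=0$, and its fitted counterpart, show that $g(y)=N(yv)/\hat N(yv)$ satisfies the conditions of Lemma 2(a). Since also $\|\hat T-T\|\lesssim\rho$,
$$\|\hat T-T\|\lesssim\min\{\rho,\;\varepsilon D^{K-4}\Delta^{3-2K}\},\qquad c\Delta\le D\le\max_{j,k}\|\beta_j-\beta_k\|. \tag{3}$$
The second entry of the minimum is $O(\varepsilon\Delta^{-K-1})$ if $K\le4$ or $D\lesssim\Delta$. It is $O(\varepsilon\Delta^{3-2K})$ if $K\ge5$.

At zero, $q_l$ has value $\sum_kw_kT_{kl}$ and gradient $\sum_kw_kT_{kl}\beta_k$. Multiplying the resulting equations by $\hat T^{-1}$ gives
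$$\|\hat w-w\|\lesssim\|\hat T-T\|+\varepsilon,\qquad\|\hat\beta_j-\beta_j\|\lesssim\|\hat T-T\|\max_k\|\beta_k\|+\varepsilon. \tag{4}$$
Lemmas 1 and 3 now give all the upper bounds for $K\ge3$.

For $K=2$, (4) gives regret $O(\psi(\rho+\varepsilon))$. It remains to prove the bound $O(\psi(\varepsilon/\Delta^2))$, for which we may assume $\varepsilon\le c\Delta^2$. Put
$$d=\beta_1-\beta_2,\qquad D=\|d\|,\qquad b=w_1-w_2,\qquad a=(T_{11}-T_{21})w_1w_2.$$
At zero, $q_1$ has gradient $ad$ and Hessian $-ab\,dd^\top$. With $\kappa=a/\hat a\asymp1$, comparison with the fitted values gives
$$\hat d=\kappa d+O(\varepsilon),\qquad\kappa\hat b=b+O(\varepsilon/D^2). \tag{5}$$
Apply Lemma 2(a) along $d$, with separation $cD$. It gives $\|\hat T-T\|\lesssim\varepsilon/D^3$. Then (4) and (5) yield $\|\hat d-d\|\lesssim\varepsilon/D^2$ and $|\kappa-1|\lesssim\varepsilon/D^3$, so that
$$|\hat b-b|\lesssim|b|\min(1,\varepsilon/D^3)+\varepsilon/D^2.$$

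Now $\lambda_{12}(x)=2\operatorname{artanh}b+d^\top x$. If $|b|$ exceeds a large multiple of $D\|x_{12}\|+\varepsilon/D^2$, then by (5) both $\lambda_{12}(x)$ and $\hat\lambda_{12}(x)$ have the sign of $b$. Consequently, wherever $\lambda_{12}\hat\lambda_{12}\le0$,
$$|\lambda_{12}|\le|\hat\lambda_{12}-\lambda_{12}|\lesssim(\varepsilon/D^2)(1+\|x_{12}\|).$$
Lemmas 1 and 3 finish the proof. □

## 4. Comparison and discussion

**The cost of not knowing the noise.** Suppose that $T$ is known. Correcting the vector of label indicators by $T^{-1}$ then removes the $O(\rho)$ term from our analysis of naive NDA. The lower bound in Appendix C.1 holds even when the true labels are revealed. The minimax regret is therefore of order $p/(n\Delta)$, as for clean labels. For $\rho\ge\Delta$ and a target regret $r\le c\Delta$, the required sample sizes are
$$n\asymp\frac{p}{\Delta r}\quad(T\text{ known}),\qquad n\asymp\frac{p+\Delta^{-2m}}{\Delta r}\quad(T\text{ unknown}).$$
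The additional cost does not grow with the dimension, but its exponent grows with the number of classes. The least favorable means are collinear, a natural configuration for ordered classes such as disease grades.

Two classes are exceptional. Their noise rates are estimated with error $n^{-1/2}\Delta^{-3}$, but the least well determined component of those rates has little effect on the decision boundary.

**When to ignore the noise.** By Theorem 1(a,c), naive NDA is within a bounded factor of the minimax regret if and only if
$$n\rho^2=O(p+\Delta^{-2m}).$$
In this range no correction, relabeling or data cleaning improves the worst-case order. Outside it, corrected NDA does. The worst-case bias of naive NDA is of order $\min(\rho,\rho^2/\Delta)$. It is quadratic for $\rho<\Delta$, in line with the small biases computed in [5], and linear for $\rho>\Delta$.

**Relative efficiency.** Fix $p$ and define
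$$\mathrm{Eff}(\Delta)=\limsup_{n\to\infty}\frac{R_n(\mathcal N)}{R_n(\mathcal L)}.$$
This is a minimax version of the ratio of expected regrets in [16]. Theorems 1 and 2 give the following.

**Corollary.** *Let $0<\Delta\le\Delta_0$. If $\rho=0$ or $K\le4$, then $\mathrm{Eff}(\Delta)\asymp1$. If $\rho>0$ and $K\ge5$, then*
$$\Delta^{2(K-4)}\lesssim\mathrm{Eff}(\Delta)\lesssim\Delta^{2(K-4)/(K-1)}.$$

The change comes from the factor $D^{K-4}$ in Lemma 2(a). For $K\le4$, spreading the classes out cannot worsen that bound. For $K\ge5$, Appendix D places $K-1$ classes at spacing of order $\Delta$ and one class at distance $\Delta^{(K-2)/(K-1)}$. The unrestricted common factor of the logistic model can then conceal a change in the class probabilities that normality would reveal. All the distances in this example tend to zero, which is the regime most favorable to LR with clean labels.

## 5. Summary

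For normal populations with bounded distances and $n\ge C_0p/\Delta^2$, we have found the minimax excess error rate under unknown CCC-Noise, and the range in which the noise may be ignored. In fixed dimension and with a regular feature density, corrected LR attains the same order without normality when there are at most four classes. From five classes on, the efficiency of the logistic model tends to zero with the separation.

These are worst-case results, and particular configurations may be easier. We have not determined the exact logistic exponent for $K\ge5$ or the dependence of the constants on $K$. The computation of the global optimizers in Section 2 is also left open.

## Appendix A. Proof of Lemma 2

Let $t$ denote the asserted bound in (a) or (b), without its constant. We may assume that $t$ is smaller than a suitable constant. In both cases $\varepsilon\lesssim t\Delta$. Multiplying by $e^{-u_1y}$, we may also assume $u_1=0$.

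Put $G=T\hat T^{-1}$ and $A_{jk}=w_kG_{kj}/\hat w_j$. Both $A$ and $A^{-1}$ are bounded. Write $h_r=g^{(r+1)}(0)$, and define an operator on polynomials by
$$\mathcal GF=F+\sum_{r\ge1}\frac{h_r}{(r+1)!}F^{(r+1)}.$$
After multiplication by $\hat T^{-1}$, the hypothesis says that
$$(\mathcal GF)(\hat u_j)=\sum_kA_{jk}F(u_k)+O(\varepsilon) \tag{A.1}$$
for every $F$ of degree at most $K+1$ with bounded coefficients.

The choices $F=1$ and $F=z$ give $A\mathbf1=\mathbf1+O(\varepsilon)$ and $\hat u=Au+O(\varepsilon)$. Hence $|\hat u_j|\lesssim D$. Since $u-\hat u_1\mathbf1=A^{-1}(\hat u-\hat u_1\mathbf1)+O(\varepsilon)$, the diameter of the $\hat u_j$ is at least $cD$.

Put
$$P(z)=\prod_k(z-u_k),\qquad W=\Delta^{K-2}D.$$
Every node has another node of its own set at distance at least $cD$. Therefore $|P'(u_k)|\gtrsim W$ and $\prod_{i\ne j}|\hat u_j-\hat u_i|\gtrsim W$.

Let $u_{\sigma(j)}$ be a root of $P$ nearest to $\hat u_j$, and set
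$$\delta_j=|\hat u_j-u_{\sigma(j)}|,\qquad V_j=\prod_{k\ne\sigma(j)}|\hat u_j-u_k|.$$
Each factor of $V_j$ is at least $|u_{\sigma(j)}-u_k|/2$. Thus $V_j\gtrsim W$, and $|P(\hat u_j)|=\delta_jV_j$.

**Bounding the common factor.** Take $F=(z-\hat u_j)P$ in (A.1). This gives
$$H(\hat u_j)=O(\varepsilon),\qquad H=\sum_{r=1}^K\frac{h_r}{r!}P^{(r)}. \tag{A.2}$$
The degree of $H$ is at most $K-1$. By Lagrange interpolation at the $\hat u_j$, its coefficient of $z^{K-r}$ is $O(\varepsilon D^{r-1}/W)$. That coefficient also equals $\binom Krh_r+\sum_{i<r}O(D^{r-i})h_i$. Induction gives
$$|h_r|\lesssim\varepsilon D^{r-1}/W\qquad(1\le r\le K). \tag{A.3}$$

**Case (a).** Here $t=\varepsilon D^{K-2}/(W^2\Delta)$. Taking $F=P$ in (A.1) and using (A.3),
$$|P(\hat u_j)|\lesssim\varepsilon+\varepsilon D^{K-2}/W\lesssim tW\Delta.$$
So $\delta_j\lesssim t\Delta$, and separation forces $\sigma$ to be a permutation.

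For $k\ne\sigma(j)$, take $F=P/(z-u_k)$. Then $|F(\hat u_j)|\lesssim tW$. By (A.3), the other terms of $(\mathcal GF)(\hat u_j)$ are $O(\varepsilon D^{K-3}/W)=O(tW)$. The right side of (A.1) is $A_{jk}P'(u_k)+O(\varepsilon)$, and $\varepsilon\lesssim tW$. Hence $A_{jk}=O(t)$.

**Case (b).** Here $t=\varepsilon\Delta^{-K-1}$, $\mathcal G=\exp(\tau\partial^2/2)$ and $H=\tau\mathcal GP'$. Since $h_1=\tau$, (A.3) gives $|\tau|\lesssim t\Delta^2$.

The factors of $V_j$ are at least $\Delta/2$, so
$$|P^{(r)}(\hat u_j)|\lesssim V_j(\delta_j+\Delta)\Delta^{-r}.$$
Taking $F=P$ in (A.1), we obtain
$$\delta_jV_j\lesssim\varepsilon+|\tau|V_j(\delta_j+\Delta)\Delta^{-2}. \tag{A.4}$$
For small $t$ this implies $\delta_j\lesssim t\Delta$, so $\sigma$ is again a permutation.

It follows that $|(\mathcal GP')(\hat u_j)|=V_j(1+O(t))$. Now (A.2) gives the sharper bound $|\tau|V_j\lesssim\varepsilon$. Returning to (A.4), we get $\delta_jV_j\lesssim\varepsilon/\Delta$.

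For $k\ne\sigma(j)$ and $F=P/(z-u_k)$, we therefore have
$$|F(\hat u_j)|\lesssim\varepsilon/\Delta^2,\qquad|F^{(r)}(\hat u_j)|\lesssim V_j\Delta^{-r}.$$
Thus $(\mathcal GF)(\hat u_j)=O(\varepsilon/\Delta^2)$. Since $|P'(u_k)|\ge\Delta^{K-1}$, (A.1) gives $A_{jk}=O(t)$.

**Conclusion.** In both cases $G_{kj}=O(t)$ for $k\ne\sigma(j)$. The rows of $G$ sum to one, so $G$ is within $O(t)$ of a permutation matrix. Now $T=G\hat T$. In both $T$ and $\hat T$ the diagonal entries are at least $1-\rho_0$ and the others are at most $\rho_0$. For small $t$ the permutation must be the identity, and $\|\hat T-T\|\lesssim t$. □

## Appendix B. Proof of Lemma 3

Let hats denote any candidate parameter. The function $N\hat N(\hat q_l-q_l)$ is a combination of the $K^2$ exponentials $e^{(\beta_k+\hat\beta_j)^\top x}$. In each coordinate it therefore solves a monic linear differential equation of order $K^2$ with bounded constant coefficients.

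Let $\varphi_\alpha$, $\alpha\in\{0,\dots,K^2-1\}^p$, be the products of the fundamental solutions normalized at zero. They are linearly independent on $Q$. They also depend smoothly on the parameters, even when characteristic roots coincide. We can write
$$\hat q_l-q_l=\sum_\alpha a_{l\alpha}\frac{\varphi_\alpha}{N\hat N},$$
where the $a_{l\alpha}$ are the derivatives at zero of $N\hat N(\hat q_l-q_l)$.

The vector $a$ is bounded, and $\varepsilon\lesssim\|a\|$ because $K^2-1\ge K+1$. The parameters lie in a compact set that can be chosen independently of $\Delta$ and $\rho$. Compactness gives
$$\sum_l\int_Q(\hat q_l-q_l)^2\gtrsim\|a\|^2.$$

Put $r(x,l)=1\{x\in Q\}(\hat q_l(x)-q_l(x))/q_l(x)$. On $Q$, all $q_l$ and $\hat q_l$ are bounded below. Write $\mathbb P$ and $\mathbb P_n$ for population and sample means. Then $\mathbb Pr=0$ and $\mathbb Pr^2\gtrsim\|a\|^2$. At the maximizer, $\mathbb P_n\log(1+r)\ge0$. Since $\log(1+r)\le r-cr^2$ in the relevant range,
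$$c\,\mathbb P_nr^2\le\mathbb P_nr.$$

The function $r$ is a combination, with coefficients $a$, of finitely many bounded functions that are Lipschitz in the candidate parameter. Let $\gamma_n$ be the supremum of $|\mathbb P_n-\mathbb P|$ over these functions and their pairwise products. The maximal inequality for bounded, finite-dimensional Lipschitz classes gives $E\gamma_n^2\lesssim1/n$ [28, Sections 2.7 and 2.14]. The last display implies
$$\|a\|^2\lesssim\|a\|\gamma_n+\|a\|^2\gamma_n.$$
As $a$ is bounded, $\varepsilon\lesssim\|a\|\lesssim\gamma_n$. □

## Appendix C. Proof of the lower bounds in Theorems 1 and 2(a)

Write $f_k(x)$ for the joint density of $(Y,X)$ at $(k,x)$, and put $\lambda=\log(f_1/f_2)$. Suppose that $f_k(x)\le f_2(x)$ for all $k\ge3$. Choosing class 1 at $x$ then loses at least $(f_2-f_1)_+$, and any other choice loses at least $(f_1-f_2)_+$. For two models, marked $+$ and $-$, the two regrets of any rule therefore sum to at least
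$$\frac12\int\min(f_2^+,f_2^-)\,\min(|\lambda^+|,|\lambda^-|,1)\,1\{\lambda^+\lambda^-<0\}\,dx, \tag{C.1}$$
where the integral is over any set on which the supposition holds for both.

We use the following **two-point bound**. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be models in which all coordinates but the first, denoted by $x$, are independent standard normal noise. Assume that:

- on $|x|\le1$, $f_2^\pm\ge c$ and $f_k^\pm\le f_2^\pm$ for $k\ge3$;
- $\lambda^0$ is affine, has slope of order $\Delta$, and vanishes in $[-1/2,1/2]$;
- on $|x|\le1$, $\pm(\lambda^\pm-\lambda^0)\ge t$, where $t\le1$;
- for the observed laws, $n\chi^2(\mathbb P_\pm,\mathbb P_0)$ is at most a small constant.

The set $\{|x|\le1,\ |\lambda^0|\le t/2\}$ has length at least $c\min(1,t/\Delta)$, so (C.1) is at least $c\psi(t)$. The two sample laws have total variation distance at most $1/2$. Le Cam's argument [29, Chapter 2] gives minimax regret at least $c\psi(t)$.

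Our class weights will be proportional to $(3,3,a,1,\dots,1)$ with $a\in\{1,3/2\}$, or equal if $K=2$. When the means are small, they satisfy the first condition. For $K\ge3$ we also have:

$(\ast)$ If $z_3\ne0$, then at least one of the two choices of weights $w$ gives $\sum_jw_jz_j\ne0$.

All two-point models in this appendix belong to $\mathcal N$ and to the subclass of $\mathcal L$ in Theorem 2(a).

### C.1. The term $\sqrt{p/n}$

Here the true labels may be revealed. Take means $2k\Delta e_1$ and covariance $I$. Multiply the first weight by $e^{\pm s}$, with $s=c/\sqrt n$, and renormalize. The two-point bound gives $c\psi(n^{-1/2})$. This suffices for bounded $p$.

For $p\ge2$, take covariance $I$ and means
$$\mu_1=\tfrac\Delta2e_1+b,\qquad\mu_2=-\tfrac\Delta2e_1,\qquad\mu_k=k\Delta e_1\quad(k\ge3).$$
Give $b\perp e_1$ the prior $\mathrm{MVN}_{p-1}(0,I/n)$. Let $\tilde b$ be a further draw from the posterior. If $n_1$ observations belong to class 1, then, conditionally on the data,
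$$b-\tilde b\sim \mathrm{MVN}_{p-1}\bigl(0,2I/(n+n_1)\bigr).$$
The Bayes expected regret is half the expected sum of the regrets under $b$ and $\tilde b$.

We have $\lambda=\Delta x_1+V$, with $V=b^\top x_\perp-\|b\|^2/2$. Define $\tilde V$ in the same way. If $|V|,|\tilde V|\le\Delta$, integration over $x_1$ in (C.1) contributes at least $c(V-\tilde V)^2/\Delta$ times the standard normal density of $x_\perp$.

For standard normal $x_\perp$, the conditional variance of $V-\tilde V$ is $\|b-\tilde b\|^2$. Hence $|V-\tilde V|\ge c\sqrt{p/n}$ with probability at least $0.9$. Also $EV^2\lesssim p/n\le\Delta^2/C_0$, so $|V|,|\tilde V|\le\Delta$ with probability at least $0.9$. The Bayes expected regret is thus at least $cp/(n\Delta)$. The prior leaves $\mathcal N$ with probability at most $e^{-cn}$, which is negligible for large $C_0$.

### C.2. The term due to the unknown noise

Let $\rho>0$. Put $b_k=2k$ and $P(z)=\prod_k(z-b_k)$, and let $\ell_k$ be the Lagrange basis for these nodes. Write $\mathcal G_s=\exp(s\partial^2/2)$. For small $|s|$, the polynomial $\mathcal G_sP$ has simple real roots $b_j(s)$ that are smooth in $s$. Define
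$$A_{jk}(s)=(\mathcal G_s\ell_k)(b_j(s)).$$
Then $A(0)=I$, and the rows of $A(s)$ sum to one.

Every polynomial $F$ of degree at most $K$ is a multiple of $P$ plus $\sum_kF(b_k)\ell_k$. Thus $(\mathcal G_sF)(b_j(s))=\sum_kA_{jk}(s)F(b_k)$, or equivalently
$$e^{b_j(s)y+sy^2/2}-\sum_kA_{jk}(s)e^{b_ky}=O(y^{K+1})\qquad(y\to0). \tag{C.2}$$

Let $T$ have diagonal entries $1-\rho/2$ and equal off-diagonal entries, and put $J_{kl}=\pi_kT_{kl}$. In model $\mathbb P_s$, the first coordinate has class means $\Delta b_j(s)$ and variance $1+s\Delta^2$. The joint distribution of $(Y,\tilde Y)$ is
$$J(s)=(A(s)^\top)^{-1}J.$$
This model lies in $\mathcal N$ for $|s|\le c\rho$.

Regard the observed density as a function of $(s,\Delta)$. By (C.2), applied to characteristic functions, the difference between its values at $s$ and at $0$ has vanishing $\Delta$-derivatives through order $K$ at $\Delta=0$. Taylor's formula in both variables bounds that difference by
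$$C|s|\Delta^{K+1}(1+|x|)^Ce^{-0.4x^2}.$$
The density at $s=0$ is at least $ce^{-0.6x^2}$ for each label. Hence
$$\chi^2(\mathbb P_s,\mathbb P_0)\lesssim s^2\Delta^{2K+2}. \tag{C.3}$$

Let $M=A'(0)$. Since $b_j'(0)=-P''(b_j)/(2P'(b_j))$, for $j\ne k$ we obtain
$$M_{jk}=\tfrac12\ell_k''(b_j)+b_j'(0)\ell_k'(b_j)=-\frac{P'(b_j)}{(b_j-b_k)^2P'(b_k)}\ne0.$$
The identity
$$T(0)T(s)^{-1}=\operatorname{diag}(\pi)^{-1}A(s)^\top\operatorname{diag}(\pi(s))$$
now shows that $\|T(s)-T(0)\|\gtrsim|s|$. Take $s=c\min\{\rho,n^{-1/2}\Delta^{-K-1}\}$. Le Cam's argument and (C.3) prove the lower bound in Theorem 1(b).

For $K\ge3$ we have $M_{31}<0<M_{32}$. By $(\ast)$, the weights can be chosen so that
$$\kappa=\frac d{ds}\log\frac{\pi_1(s)}{\pi_2(s)}\Big|_{s=0}=-\frac1{\pi_1}\sum_j\pi_j(M_{j1}-M_{j2})\ne0.$$
On $|x|\le1$, we have $\lambda^s-\lambda^0=s\{\kappa+O(|s|+\Delta)\}$. The two-point bound for $\mathbb P_{\pm s}$ gives regret at least $c\psi(s)$, as required.

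For $K=2$, use instead $b_j(s)=b_j+s$, unit variance and $A_{jk}(s)=\ell_k(b_j+s)$. This matches polynomials of degree at most one. The same Taylor argument gives $\chi^2\lesssim s^2\Delta^4$. Moreover $M_{j1}-M_{j2}=-1$ for both $j$, so $\kappa\ne0$. Take $s=c\min\{\rho,n^{-1/2}\Delta^{-2}\}$.

### C.3. Naive NDA

By C.1 we may assume $\rho\ge C\sqrt{p/n}$ with $C$ large. Take means $2k\Delta e_1$, covariance $I$, and weights proportional to $(3,3+3\rho/2,1,\dots,1)$. Let the only noise change label 2 to label 1 with probability $\rho$.

Let $\lambda^0$ be the log ratio of the first two normal densities. The true log-odds are $\lambda^0-\log(1+\rho/2)$, whereas the first two noisy class probabilities have ratio at least $1+3\rho/2$. Let $x_2$ be the coordinate along the part of the fitted slope orthogonal to $e_1$; it is absent if $p=1$. When $\xi\le c$ and $|x_1|,|x_2|\le1$,
$$\hat\lambda_{12}\ge\lambda^0+\log(1+3\rho/2)-O(\rho\Delta+\xi).$$

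With probability at least $1/2$, $\xi$ is at most a small multiple of $\rho$. Then, wherever also $|\lambda^0|\le\rho/8$, class 2 is best by a margin of order $\rho$ but is not chosen. This set has probability at least $c\min(1,\rho/\Delta)$. The expected regret is at least $c\psi(\rho)$. □

## Appendix D. Proof of the lower bound in Theorem 2(b)

Let $K\ge5$. We again use only the first coordinate. Put
$$D=\Delta^{(K-2)/(K-1)},\qquad u_k=2k\Delta\ \ (k<K),\qquad u_K=D.$$
Thus $D^{K-1}=\Delta^{K-2}$, and $\Delta/D\to0$ as $\Delta\to0$. Let $P=\prod_k(z-u_k)$, with Lagrange basis $\ell_k$.

**The common factor.** Define $h_1,\dots,h_K$ by the triangular system
$$\sum_{r=1}^K\frac{h_r}{r!}P^{(r)}(z)=D^2z^{K-2}(z-D). \tag{D.1}$$
Substitute $z=D\zeta$. Since $D^{-K}P(D\zeta)\to\zeta^{K-1}(\zeta-1)$, the ratios $h_r/D^{r+1}$ converge as $\Delta\to0$. Comparison of coefficients gives their limits:
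$$a_1=\frac1K,\qquad a_2=-\frac1{K\binom K2},\qquad a_r=\frac rKa_{r-1}\quad(3\le r\le K).$$
Set
$$\gamma(x)=\sum_{r=1}^K\frac{h_rx^{r+1}}{(r+1)!},\qquad\mathcal DF=\sum_{r=1}^K\frac{h_rF^{(r+1)}}{(r+1)!}.$$
For $j<K$,
$$D^{-K}(\mathcal DP)(u_j)\longrightarrow a_{K-1}-a_{K-2}=-a_{K-2}/K\ne0. \tag{D.2}$$

**The family of models.** Define
$$\delta_j=-\frac{(\mathcal DP)(u_j)}{P'(u_j)},\qquad M_{jk}=(\mathcal D\ell_k)(u_j)+\delta_j\ell_k'(u_j).$$
The rows of $M$ sum to zero. Take weights $w$ as in Appendix C, take $T$ as in C.2, and put $J_{kl}=w_kT_{kl}$. Consider
$$\mathbb P_s(Y=k,\tilde Y=l\mid x)\propto\{(I-sM^\top)J\}_{kl}\,e^{(u_k+s\delta_k)x}. \tag{D.3}$$
For every $s$, let $X$ have the normal mixture distribution with means $u_k$, unit variance, and weights proportional to $w_ke^{u_k^2/2}$. Then $\mathbb P_0$ is a normal model. For fixed $\Delta$ and $\rho>0$, the model $\mathbb P_s$ belongs to $\mathcal L$ when $|s|$ is small enough.

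**The information is small.** Put
$$r_j(x)=\{\gamma(x)+\delta_jx\}e^{u_jx}-\sum_kM_{jk}e^{u_kx}.$$
By the definition of $M$, the derivatives of $r_j$ at zero vanish through order $K-1$. Moreover $P(\partial)r_j=e^{u_jx}F_j$, where $F_j$ is the polynomial
$$F_j=P(u_j+\partial)\gamma+\delta_jP'(u_j).$$
The definition of $\delta_j$ gives $F_j(0)=0$. By (D.1),
$$F_j'(0)=D^2u_j^{K-2}(u_j-D).$$
This is zero for $j=K$, and is $O(D^3\Delta^{K-2})=O(D^{K+2})$ otherwise. For $i\ge2$, the bounds $h_r=O(D^{r+1})$ give $F_j^{(i)}(0)=O(D^{K+i})$. Solving the differential equation with zero initial conditions yields
$$|r_j(x)|\lesssim D^{K+2}e^{C|x|}.$$

Let $N_l(s,x)$ be the sum over $k$ of the right side of (D.3). At $s=0$,
$$\partial_sN_l=\sum_jJ_{jl}r_j-\gamma N_l.$$
The term involving $\gamma$ cancels from the derivative of $\log(N_l/\sum_iN_i)$. Also $N_l(0,x)\ge ce^{-|x|}$, and $X$ has normal tails. The Fisher information $\mathcal I$ for $s$ in $(X,\tilde Y)$ therefore satisfies
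$$\mathcal I\lesssim D^{2K+4}.$$
For fixed $\Delta$ and $\rho$, the conditional label probabilities are bounded below near $s=0$. Their first two $s$-derivatives grow at most polynomially in $x$. Hence
$$\chi^2(\mathbb P_s,\mathbb P_0)=s^2(\mathcal I+o(1))\qquad(s\to0). \tag{D.4}$$

**The Bayes rule moves quickly.** For $k<K$, $P'(u_k)/D^K$ has a nonzero limit, and these limits alternate in sign. By (D.2), $\delta_j$ has a finite nonzero limit for $j<K$. Also $\delta_K=O(D)$.

For $k=1,2$, both $(\mathcal D\ell_k)(u_j)$ and $\delta_K\ell_k'(u_K)$ are $O(1/D)=o(1/\Delta)$. Furthermore, $\Delta\ell_k'(u_j)$ converges for $j<K$. Thus $\Delta M_{jk}$ has a finite limit $\bar M_{jk}$ for every $j$ and $k=1,2$. The identity
$$\delta_3\ell_k'(u_3)=-\frac{(\mathcal DP)(u_3)}{(u_3-u_k)P'(u_k)}\qquad(k=1,2)$$
shows that $\bar M_{31}$ and $\bar M_{32}$ are nonzero and have opposite signs. By $(\ast)$, we can choose $w$ so that
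$$\kappa=-\frac1{w_1}\sum_jw_j(\bar M_{j1}-\bar M_{j2})\ne0.$$
Uniformly on $|x|\le1$, as $\Delta\to0$,
$$\partial_s\lambda^s(x)\big|_{s=0}=-\frac1{w_1}\sum_jw_j(M_{j1}-M_{j2})+(\delta_1-\delta_2)x=\frac{\kappa+o(1)}\Delta.$$

**Conclusion.** Fix $\Delta\le\Delta_0$ and take $s=cn^{-1/2}D^{-K-2}$. By (D.4), for all large $n$ the two-point bound applies to $\mathbb P_{\pm s}$ with $t\asymp s/\Delta$ and $t\le\Delta$. Therefore
$$\liminf_{n\to\infty}nR_n(\mathcal L)\gtrsim\Delta^{-3}D^{-2K-4}=\Delta^{-(2K+3)}\,\Delta^{-2(K-4)/(K-1)}.\qquad\square$$
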